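# Sharp Curvature-Dependent Error Bounds for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization asks how well a model trained on $m$ random source domains, with $n$ samples from each, performs on a new domain. Wang, Bai, Yang and Xu recently bounded this error when the representation space satisfies $\mathrm{CD}(K,\infty)$ and the domain densities have squared $L^2$ norm at most $C$. In their bound, curvature improves one confidence term, while the distribution-level Rademacher complexity remains unevaluated. We show that curvature controls this complexity as well. For a class of effective dimension $k\le m$, the distribution-level complexity term can be replaced by a constant multiple of
$$
\sqrt{\frac km}\;\min\left\{1,\ \frac{\ln\big(1+\sqrt{(C-1)/k}\big)}{\sqrt{1+K\ln(eC)}}\right\}.
$$
The choice $k=m$ is valid for every class, so no capacity assumption is needed at the distribution level. We also replace $C-1$ by $\ln C$ in the distribution-level confidence term, and $n$ by $mn(1+K)$ in the sample-level one. Finally, we prove matching lower bounds and show that the displayed quantity is the minimax excess risk when the source distributions are known exactly.

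## 1 Introduction

A model trained on several source domains can fail on a new domain for two reasons. Its samples may represent the source domains poorly, and the source domains may represent the population of domains poorly. Collecting more samples removes the first error but not the second. How many domains does it take to remove the second?

Classical theory bounds a generalization error by a Rademacher complexity plus a confidence term (Bartlett and Mendelson, 2002). Gouk et al. (2022) apply this method at both levels of sampling. Wang et al. (2026) add geometry. They assume a lower Ricci curvature bound $K$ on the representation space, measure invariance by an $L^2$ bound $C$ on the domain densities, and obtain a confidence term of order $\sqrt{(C-1)\ln(1/\delta)/(mK)}$.

Their bound still contains a Rademacher complexity evaluated at the unknown source distributions, and no lower bound accompanies it. It therefore leaves open how much curvature and invariance reduce the required number of domains.

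We answer this question up to universal constants. The main step splits the shift between a domain and the reference measure into two parts. One part is a short transport, whose contribution depends on the hypothesis class. The other belongs to a Hilbert space, where it averages out regardless of the class. A concentration inequality for Lipschitz functions of small energy gives the optimal balance between them.

Our contributions are the following.

- We prove that concentration inequality and use it to evaluate the distribution-level complexity (Theorems 2 and 3).
- We derive an error bound that improves each of the four terms of Wang et al., under the hypotheses used in their proof (Theorem 4).
- We show that the bound is optimal jointly in $m,n,k,C,K,\delta$, and that no learning rule improves its distribution-level rate (Theorem 5).

## 2 Preliminaries

We write $X\lesssim Y$ if $X\le AY$ for a universal constant $A$, and $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. For a measure $\mu$, we write $\mu u=\int u\,d\mu$.

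### 2.1 Rademacher Complexity

For $T\subset\mathbb R^N$ and independent uniform signs $\sigma_i$, let
$$
\operatorname{Rad}(T)=E_\sigma\sup_{v\in T}\frac1N\sum_{i=1}^N\sigma_iv_i .
$$
We use three standard facts (see Boucheron et al., 2013).

- *Symmetrization.* For independent observations, the expected supremum over a function class of the mean minus the empirical mean is at most twice the expected Rademacher complexity.
- *Massart's lemma.* If $T\subset[-B,B]^N$ is finite, then $\operatorname{Rad}(T)\le B\sqrt{2\ln|T|/N}$.
- *McDiarmid's inequality.* Suppose a function of $N$ independent variables changes by at most $b$ when one variable changes. With probability at least $1-\delta$, it exceeds its mean by at most $b\sqrt{N\ln(1/\delta)/2}$.

### 2.2 Notation for Domain Generalization

We use the setting of Wang et al. (2026). The representation space $(\mathbb Z,d,\nu)$ is a compact length space with a probability measure $\nu$. It satisfies $\mathrm{CD}(K,\infty)$ with $K>0$ (Appendix B).

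Fix $C>1$. In a *$C$-regular problem*, the source domains $D_1,\dots,D_m$ are drawn independently from a meta-distribution $\mathcal P^C$ on measures
$$
D=\rho\,\nu,\qquad \nu(\rho^2)\le C. \tag{1}
$$
Wang et al. obtain $\mathcal P^C$ by conditioning a meta-distribution $\mathcal P$ of mean $\nu$ on a family of such measures. Thus $\bar D=E_{\mathcal P^C}[D]$ may differ from $\nu$. Their invariance measure is $\mathrm{Inv}(\mathbb Z)=(C-1)^{-1/2}$.

Given the domains, we draw independent samples $z_{i,j}\sim D_i$ for $j\le n$. All domains share a labeling function $f$. A hypothesis $h\in\mathcal H$ has loss $g_h(z)=\ell(h(z),f(z))$, and we put $\mathcal G=\{g_h:h\in\mathcal H\}$. The domain generalization error is
$$
\mathrm{Err}_D(h)=\bar Dg_h-\frac1{mn}\sum_{i,j}g_h(z_{i,j}).
$$
The distribution-level and pooled complexities are
$$
\hat{\mathcal R}_{\rm dom}=\operatorname{Rad}\{(D_ig)_{i}:g\in\mathcal G\},\qquad
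\hat{\mathcal R}_{mn}=\operatorname{Rad}\{(g(z_{i,j}))_{i,j}:g\in\mathcal G\}.
$$
Let $\hat{\mathcal R}^i_n(\mathcal H)$ be the empirical complexity of $\mathcal H$ on the samples of the $i$-th domain.

**Theorem 1 (Wang et al., 2026, Theorem 4).** *Let $\ell$ be $q$-Lipschitz in its first argument. Under their kernel assumption on the cost and the loss (see Remark 1), with probability at least $1-3\delta$,*
$$
\sup_h\mathrm{Err}_D(h)\le2\hat{\mathcal R}_{\rm dom}+\frac{2q}m\sum_{i=1}^m\hat{\mathcal R}^i_n(\mathcal H)+O\Big(\sqrt{\tfrac{\ln(2/\delta)}n}\Big)+O\Big(\sqrt{\tfrac{(C-1)\ln(2/\delta)}{mK}}\Big).
$$

## 3 Main Result

We first state our assumption and define the quantities in the bound. We then give the concentration inequality, apply it to the distribution-level complexity, and derive the error bound.

### 3.1 Definitions

A metric measure space is *infinitesimally Hilbertian* if its Sobolev space $W^{1,2}$ is a Hilbert space. Weighted Riemannian manifolds have this property. So does a separable Hilbert space with any Borel probability measure (Di Marino et al., 2021, Theorem 1.1).

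**Assumption 1.** There is a 1-Lipschitz map $\varphi$ from $\mathbb Z$ to a complete separable metric space $\mathbb M$ such that $(\mathbb M,d_{\mathbb M},\varphi_\#\nu)$ is infinitesimally Hilbertian. Every $g\in\mathcal G$ takes values in $[0,1]$ and is 1-Lipschitz for the cost $c(z,z')=d_{\mathbb M}(\varphi(z),\varphi(z'))$.

**Remark 1.** This covers the hypotheses used to prove Theorem 1. There, $\mathbb M$ is a reproducing kernel Hilbert space and the loss is $|h-f|^p\in[0,1]$. That proof applies the transport inequality of $(\mathbb Z,d,\nu)$ to the cost $c$, thus identifying $c$ with $d$; we need only $c\le d$. It also uses the inequality $|Dg-D'g|\le W_1(D,D')$ of Redko et al. (2017), whose validity for all $D,D'$ is equivalent to our Lipschitz condition. Assumption 1 also allows the geodesic cost on a Riemannian manifold.

Write $\partial g(z,z')=(g(z)-g(z'))/c(z,z')$, with $0/0=0$.

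**Definition 1 (Effective Dimension).** A real number $k\in[1,m]$ is an *effective dimension* of $\mathcal G$ if, for all $z_1,z_1',\dots,z_m,z_m'\in\mathbb Z$,
$$
\operatorname{Rad}\{(g(z_i))_i:g\in\mathcal G\}\le\sqrt{k/m},\qquad
\operatorname{Rad}\{(\partial g(z_i,z_i'))_i:g\in\mathcal G\}\le\sqrt{k/m}.
$$

Since $|g|\le1$ and $|\partial g|\le1$, **the value $k=m$ is always valid**. For a finite class, any $k\in[1,m]$ with $k\ge2\ln|\mathcal H|$ is valid by Massart's lemma. If $|\mathcal H|\le2$, then $k=1$ is valid, because $\operatorname{Rad}\{v,v'\}=E|\langle\sigma,v-v'\rangle|/(2m)$.

**Definition 2 (Shift Profile).** For $k\ge1$, put
$$
L=\ln(eC),\qquad \chi_k=\sqrt{\frac{C-1}k},\qquad w_k=\frac{\ln(1+\chi_k)}{\sqrt{KL}},\qquad \gamma_k=\min\{1,\chi_k,w_k\}.
$$

The profile $\gamma_k$ is nonincreasing in $k$. Since $\min\{1,x\}\asymp\min\{1,\ln(1+x)\}$, we have
$$
\gamma_k\asymp\min\Big\{1,\frac{\ln(1+\chi_k)}{\sqrt{1+KL}}\Big\},\qquad
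\gamma_1\asymp\min\Big\{1,\sqrt{C-1},\sqrt{\frac{\ln C}K}\Big\}. \tag{2}
$$

### 3.2 Measure Concentration Analysis for Functions of Small Energy

Let $\operatorname{Lip}(u)$ be the Lipschitz constant of $u$ for the cost $c$. Let $Q(u)$ be its Dirichlet energy, defined in Appendix B. On a Riemannian manifold with the geodesic cost, $Q(u)=\nu(|\nabla u|^2)$.

Always $Q(u)\le\operatorname{Lip}(u)^2$. The next theorem quantifies the gain when the energy is smaller.

**Theorem 2 (Shift of a Function of Small Energy).** *Let $k\ge1$ and let $D$ satisfy (1). If $\operatorname{Lip}(u)\le1$ and $Q(u)\le1/k$, then*
$$
|Du-\nu u|\lesssim w_k .
$$

The proof is in Appendix C. The losses themselves need not have small energy. We use the dual form of the theorem, which is the splitting of $D-\nu$ described in the introduction.

**Theorem 3 (Distribution-Level Complexity).** *Under Assumption 1, let $k$ be an effective dimension of $\mathcal G$. For any fixed $D_1,\dots,D_m$ satisfying (1),*
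$$
\tilde{\mathcal R}:=\operatorname{Rad}\{(D_ig-\nu g)_i:g\in\mathcal G\}\lesssim\gamma_k\sqrt{k/m}.
$$
*Moreover, $\tilde{\mathcal R}\lesssim w_m$ for the class of all 1-Lipschitz functions, with no restriction on their range.*

The proof is in Appendix D. Subtracting $\nu g$ costs nothing in symmetrization, and it is essential here. The two constant losses $0$ and $1$ already give $\hat{\mathcal R}_{\rm dom}\asymp m^{-1/2}$ for all $K$ and $C$.

### 3.3 An Error Bound with Curvature-Dependent Complexity and Confidence Terms

**Theorem 4 (Domain Generalization Error Bound).** *There is a universal constant $A$ with the following property. Consider a $C$-regular problem satisfying Assumption 1, and let $k$ be an effective dimension of $\mathcal G$. Let $\delta\in(0,1)$ and $t=\ln(3/\delta)$. With probability at least $1-\delta$,*
$$
\sup_h\mathrm{Err}_D(h)\le
\underbrace{\min\Big\{2\hat{\mathcal R}_{\rm dom},\,A\gamma_k\sqrt{\tfrac km}\Big\}}_{\text{Complexity term 1}}
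+\underbrace{2\hat{\mathcal R}_{mn}}_{\text{Complexity term 2}}
+\underbrace{A\sqrt{\tfrac t{mn(1+K)}}}_{\text{Confidence term 1}}
+\underbrace{A\gamma_1\sqrt{\tfrac tm}}_{\text{Confidence term 2}} .
$$

The proof is in Appendix E. We compare the four terms with those of Theorem 1.

*Complexity term 1* now has an explicit bound that does not involve the unknown source distributions. For $C\ge2$, it is at most a constant times
$$
w_k\sqrt{\frac km}\asymp
\begin{cases}
\ln(eC/k)\sqrt{\dfrac{k}{mK\ln C}},&k\le C,\\[2ex]
\sqrt{\dfrac{C}{mK\ln C}},&k\ge C.
\end{cases}
$$
The cost of model capacity thus stops growing at $k\asymp C$. For every class, this term tends to zero as $m\to\infty$, as $K\to\infty$, or as $C\to1$.

*Complexity term 2* pools the samples, as in Gouk et al. (2022). The contraction principle and subadditivity of the supremum give $\hat{\mathcal R}_{mn}\le\frac qm\sum_i\hat{\mathcal R}^i_n(\mathcal H)$.

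*Confidence term 1* is smaller by a factor of order $\sqrt{m(1+K)}$.

*Confidence term 2* is $O(\sqrt{t\ln C/(mK)})$ by (2), so $\ln C$ replaces $C-1$. It also stays bounded as $K\to0$.

## 4 Optimality

### 4.1 Lower Bounds

Put
$$
T_1=\gamma_k\sqrt{k/m},\qquad T_2=\sqrt{\frac t{mn(1+K)}},\qquad T_3=\gamma_1\sqrt{t/m}.
$$
Call a problem *admissible* if it is $C$-regular, satisfies $\mathrm{CD}(K,\infty)$ and Assumption 1, and has $k$ as an effective dimension.

**Theorem 5 (Matching Lower Bounds).** *There are universal constants $a_0>0$ and $n_0$ such that the following hold for all $K>0$, $C>1$, $m\ge1$ and $k\in[1,m]$.*

*(i) Let $n\ge n_0$ and $e^{-7m}\le\delta\le e^{-7}$. For some admissible problem, with probability greater than $\delta$,*
$$
\sup_h\mathrm{Err}_D(h)>2\hat{\mathcal R}_{mn}+a_0(T_1+T_2+T_3).
$$

*(ii) There is a finite family of admissible problems, differing only in their meta-distributions, with the following property. For every rule that selects $\hat h\in\mathcal H$ from the source data, even one that observes $D_1,\dots,D_m$ exactly, some problem in the family has*
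$$
E\,\bar Dg_{\hat h}-\min_h\bar Dg_h\ge a_0T_1 .
$$

*(iii) For $k=m$, some admissible problem with $\bar D=\nu$ has $E\sup_h\mathrm{Err}_D(h)\ge a_0\gamma_m$ for every $n$.*

The proof is in Appendix F. All the examples use a Euclidean cube, $c=d$ and the absolute loss, so they belong to the setting of Theorem 1.

Part (i) shows that the quantity added to $2\hat{\mathcal R}_{mn}$ in Theorem 4 has the optimal worst-case order. Some condition on $n$ is necessary, because for $n=1$ the pooled sample is i.i.d. and $T_1$ can be dropped.

Part (ii) is matched by minimizing $\frac1m\sum_iD_ig_h$, a rule whose expected excess risk is $O(T_1)$ by (7) below.

Parts (i) and (ii) use the freedom $\bar D\ne\nu$ in the definition of a $C$-regular problem. Part (iii) shows that the rate for unrestricted classes is sharp without it.

### 4.2 Impact of Curvature on the Number of Source Domains

Taking all Lipschitz losses gives a dimension-free law of large numbers in Wasserstein distance.

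**Corollary 1.** *Let $W_1$ be the Wasserstein distance for the cost $c$. Over all $C$-regular problems satisfying $\mathrm{CD}(K,\infty)$ and Assumption 1,*
$$
\sup\;E\,W_1\Big(\frac1m\sum_{i=1}^mD_i,\ \bar D\Big)\asymp\frac{\ln\big(1+\sqrt{(C-1)/m}\big)}{\sqrt{K\ln(eC)}}.
$$
*The same holds if the supremum is restricted to $\bar D=\nu$.*

The proof is at the end of Appendix F. The usual approach to such estimates computes the expected $\chi^2$ divergence and applies a transport inequality, as in Goldfeld et al. (2020). When $\bar D=\nu$, it gives $\sqrt{2\ln(1+(C-1)/m)/K}$. For every $m\ge C$, Corollary 1 is smaller by a factor of order $\sqrt{\ln(eC)}$.

Let $\varepsilon$ be below a small universal constant. By (2), Theorem 3 and Theorem 5(iii), the number of domains needed for expected distribution-level error $\varepsilon$, uniformly over all classes, is
$$
m=\left\lceil\frac{C-1}{\big(e^{\Theta(\varepsilon\sqrt{1+KL})}-1\big)^2}\right\rceil .
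$$
For fixed $\varepsilon$ and $K$, this is $Ce^{-\Theta(\varepsilon\sqrt{K\ln C})}=o(C)$ as $C\to\infty$. For example, suppose each domain is $\nu$ conditioned on a set of measure $1/C$. Then positive curvature permits generalization while the sources together occupy a vanishing fraction of the space.

## 5 Conclusion

Curvature and invariance control the whole distribution-level error, including its complexity term. The profile $\gamma_k$ describes this control up to universal constants. Its value at $k=1$ gives the confidence term, its value at $k=m$ gives the rate for arbitrary Lipschitz classes, and its intermediate values give the minimax rates for restricted classes. We have not optimized the constants.

## Appendix A. Related Work

### A.1 Concentration and Generalization

Our proofs use several established ideas. Inequality (4) is a standard consequence of the logarithmic Sobolev inequality, closely related to measure–capacity inequalities (Barthe et al., 2006). Iterating a spectral estimate over level sets goes back to Gromov and Milman (1983). The logarithmic gain for functions of small support also underlies the $L^1$–$L^2$ inequality of Talagrand (1994).

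The splitting in Appendix D uses the duality between sums and intersections of normed spaces (Bergh and Löfström, 1976). The martingale argument in Appendix E is of the kind used by Kontorovich (2014). The minimax reduction is Assouad's (Tsybakov, 2009).

### A.2 Domain Generalization

The meta-distribution model is due to Blanchard et al. (2011). Gouk et al. (2022) give Rademacher upper bounds and minimax lower bounds without curvature. Dwork et al. (2025) characterize the number of domains through a shattering dimension. Their criterion is the fraction of domains with large error, which differs from the mean risk studied here. Dwork et al. (2026) consider adversarially chosen domains. Zheng (2026) studies per-domain sample requirements, with an additive source–target divergence in the generalization bound.

The closest work is Wang et al. (2026), from whom we take the model and the two-level decomposition of the error.

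## Appendix B. Wasserstein Geometry and Dirichlet Energy

The condition $\mathrm{CD}(K,\infty)$ requires that any two probability measures supported in $\operatorname{supp}\nu$ be joined by a $W_2$-geodesic along which entropy relative to $\nu$ is $K$-convex. It holds on a compact convex Euclidean set whose measure has density $e^{-V}$ with $\nabla^2V\succeq KI$.

For $K>0$, it implies the logarithmic Sobolev inequality
$$
\operatorname{Ent}_\nu(u^2):=\nu(u^2\ln u^2)-\nu(u^2)\ln\nu(u^2)\le\frac2K\,\nu\big((\operatorname{lip}u)^2\big)
$$
for Lipschitz $u$, where $\operatorname{lip}u$ is the local slope (Lott and Villani, 2009, Section 6; Villani, 2009, Chapter 30). By Herbst's argument, every 1-Lipschitz $u$ then satisfies
$$
\nu(|u-\nu u|>r)\le2e^{-Kr^2/2}. \tag{3}
$$

Let $\operatorname{Lip}(u)<\infty$. By McShane's extension theorem, $u=U\circ\varphi$ for a bounded function $U$ on $\mathbb M$ with the same Lipschitz constant. Put $\mu=\varphi_\#\nu$ and define $Q(u)=\mu(|\nabla U|_*^2)$, where $|\nabla U|_*$ is the minimal relaxed gradient.

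We recall its basic properties (Ambrosio et al., 2014, Section 4). It depends only on the $\mu$-class of $U$ and is unchanged by adding a constant. It satisfies $|\nabla U|_*\le\operatorname{lip}U$ and $|\nabla(U-r)_+|_*=|\nabla U|_*\mathbf 1_{U>r}$ almost everywhere. There are Lipschitz functions $U_j$ with $U_j\to U$ and $\operatorname{lip}U_j\to|\nabla U|_*$ in $L^2(\mu)$. Consequently:

- **(Q1)** $Q$ is a nonnegative quadratic form, and $Q(u)\le\operatorname{Lip}(u)^2$.
- **(Q2)** $Q((u-r)_+)\le\min\{Q(u),\ \operatorname{Lip}(u)^2\,\nu(u>r)\}$.
- **(Q3)** $\operatorname{Ent}_\nu(u^2)\le2Q(u)/K$.

The first assertion of (Q1) is infinitesimal Hilbertianity. For (Q3), apply the logarithmic Sobolev inequality to $U_j\circ\varphi$, whose slope is at most $(\operatorname{lip}U_j)\circ\varphi$. Then use Fatou's lemma along an almost everywhere convergent subsequence.

## Appendix C. Proof of Theorem 2

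**Step 1: functions of small support.** Suppose $\nu(v\ne0)\le e^{-a}$ with $a>0$. Jensen's inequality under the probability measure $v^2\nu/\nu(v^2)$ gives $\operatorname{Ent}_\nu(v^2)\ge a\,\nu(v^2)$. By (Q3),
$$
\nu(v^2)\le\frac{2Q(v)}{Ka}. \tag{4}
$$

Subtract a constant so that $0$ is a median of $u$, and put $p(r)=\nu(u>r)$. By (4), (Q2) and Markov's inequality, whenever $p(r)\le e^{-a}$ and $\lambda>0$,
$$
\lambda^2p(r+\lambda)\le\nu\big((u-r)_+^2\big)\le\frac2{Ka}\min\{e^{-a},1/k\}. \tag{5}
$$
Applying this to $u$ and $-u$ with $r=0$ and $a=\ln2$ gives $\nu(u^2)\le6/(Kk)$.

If $C\le2$, then $\chi_k\le1$ and $L\le2$. Hence
$$
|Du-\nu u|\le\|\rho-1\|_{L^2(\nu)}\|u\|_{L^2(\nu)}\le\chi_k\sqrt{6/K}\lesssim w_k .
$$

From now on let $C>2$. By symmetry it suffices to bound $Du-\nu u$ from above. For every $r$, Cauchy–Schwarz gives
$$
Du-\nu u\le r+\sqrt{C\,\nu\big((u-r)_+^2\big)}+\sqrt{\frac6{Kk}}. \tag{6}
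$$

**Step 2: using the energy bound.** Put
$$
a=\ln\big(e\min\{k,C\}\big)\ge1,\qquad \lambda=2\sqrt{\frac{e^a}{Kka}},\qquad r_0=2\lambda.
$$
Apply (5) at $r=0$ with exponent $\ln2$. This gives $p(\lambda)\le ae^{-a}/(2\ln2)\le e^{-a/2}$. Apply it again at $r=\lambda$ with exponent $a/2$. This gives
$$
p(r_0)\le\frac4{Kak\lambda^2}=e^{-a}.
$$

If $k\ge C$, then $a=L$. Take $r=r_0$ in (6). By (5) and $L\le C$, each of the three terms is $O(\sqrt{C/(KkL)})$. Since $\sqrt{C/k}\le\sqrt2\chi_k$ and $\chi_k\le1$, this is $O(w_k)$.

**Step 3: using the Lipschitz bound.** Let $k<C$, so that $a=\ln(ek)$ and $r_0=4\sqrt{e/(Ka)}$. Define
$$
r_{i+1}=r_i+\sqrt{\frac{2e}{K(a+i)}}.
$$
Induction with (5) gives $p(r_i)\le e^{-a-i}$.

Take $J=\lceil\ln(C/k)\rceil\ge1$. Then $a+J\ge\max\{L,2\}$, and comparison with an integral gives
$$
r_J\lesssim\frac1{\sqrt K}\sum_{i=0}^{J-1}\frac1{\sqrt{a+i}}\le\frac{2J}{\sqrt{K(a+J-1)}}\lesssim\frac J{\sqrt{KL}}.
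$$
Now take $r=r_J$ in (6). Since $p(r_J)\le e^{-L}$, the second term is at most $(KL)^{-1/2}$ by (5). The third is at most $r_0$, because $a\le k$.

Finally, $\chi_k^2\ge C/(2k)>1/2$, so $J\le1+\ln(2\chi_k^2)\lesssim\ln(1+\chi_k)$. Hence $Du-\nu u\lesssim w_k$. ∎

## Appendix D. Proof of Theorem 3

Since $\mathbb Z$ is compact, $\mathcal G$ is separable in the uniform norm. By monotone convergence we may therefore assume that it is finite. Let $\mathcal V$ be its linear span.

**Splitting the shift.** By Theorem 2 and homogeneity, there is a universal $A_0$ such that
$$
|D_iu-\nu u|\le A_0w_k\big(\operatorname{Lip}(u)+\sqrt{kQ(u)}\big)\qquad(u\in\mathcal V).
$$
View $u\mapsto(D_iu-\nu u)/(A_0w_k)$ as a functional on the diagonal of $\mathcal V\times\mathcal V$. Extend it by the Hahn–Banach theorem, keeping it dominated by the seminorm $(u,v)\mapsto\operatorname{Lip}(u)+\sqrt{kQ(v)}$. We obtain linear functionals $\alpha_i,\beta_i$ on $\mathcal V$ with
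$$
D_iu-\nu u=A_0w_k\big(\alpha_i(u)+\sqrt k\,\beta_i(u)\big),\qquad|\alpha_i(u)|\le\operatorname{Lip}(u),\qquad|\beta_i(u)|\le\sqrt{Q(u)}.
$$

**The transport part.** We have $\operatorname{Lip}(u)=\sup_{z,z'}\partial u(z,z')$. By the separation theorem, $\alpha_i$ lies in the closed convex hull of the functionals $u\mapsto\partial u(z,z')$. The Rademacher average is continuous and convex in each $\alpha_i$. Definition 1 therefore gives
$$
\operatorname{Rad}\{(\alpha_i(g))_i:g\in\mathcal G\}\le\sqrt{k/m}.
$$

**The Hilbert part.** By (Q1), $\mathcal V/\ker Q$ is a Hilbert space with norm $\sqrt Q$. In it, $\beta_i$ is represented by a vector $b_i$ of norm at most $1$, and every $g\in\mathcal G$ has norm at most $1$. Thus
$$
\operatorname{Rad}\{(\beta_i(g))_i:g\in\mathcal G\}\le\frac1mE\Big\|\sum_i\sigma_ib_i\Big\|\le\frac1{\sqrt m}.
$$

Together these give $\tilde{\mathcal R}\le2A_0w_k\sqrt{k/m}$. So far we have used neither the range of the losses nor the first inequality of Definition 1. Taking $k=m$ proves the last assertion of the theorem.

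**The other two bounds.** Since $0\le g\le1$,
$$
\tilde{\mathcal R}\le E\Big\|\frac1m\sum_i\sigma_i(\rho_i-1)\Big\|_{L^2(\nu)}\le\sqrt{\frac{C-1}m}=\chi_k\sqrt{\frac km}.
$$
Jensen's inequality and the first inequality of Definition 1 give $\hat{\mathcal R}_{\rm dom}\le\sqrt{k/m}$. Hence $\tilde{\mathcal R}\le\hat{\mathcal R}_{\rm dom}+m^{-1/2}\le2\sqrt{k/m}$. The minimum of the three bounds is the claim. ∎

## Appendix E. Proof of Theorem 4

We have $\sup_h\mathrm{Err}_D(h)\le F+G$, where
$$
F=\sup_{g\in\mathcal G}\Big(\bar Dg-\frac1m\sum_iD_ig\Big),\qquad
G=\sup_{g\in\mathcal G}\frac1{mn}\sum_{i,j}\big(D_ig-g(z_{i,j})\big).
$$

**(1) The distribution level.** Symmetrization gives $EF\le2E\hat{\mathcal R}_{\rm dom}$. The value of $F$ is unchanged when each $g$ is replaced by $g-\nu g$. Hence symmetrization and Theorem 3 also give
$$
EF\le2E\tilde{\mathcal R}\lesssim\gamma_k\sqrt{k/m}. \tag{7}
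$$

For every $g\in\mathcal G$ and every $D$ satisfying (1), we have $|Dg-\nu g|\lesssim\gamma_1$. The three bounds in $\gamma_1$ follow from the range of $g$, from Cauchy–Schwarz, and from Theorem 2 with $k=1$.

Replacing one domain therefore changes $F$ and $\hat{\mathcal R}_{\rm dom}$ by $O(\gamma_1/m)$. Apply McDiarmid's inequality to $F$ and to $F-2\hat{\mathcal R}_{\rm dom}$. With probability at least $1-2\delta/3$,
$$
F\le\min\big\{2\hat{\mathcal R}_{\rm dom},\,O(\gamma_k\sqrt{k/m})\big\}+O\big(\gamma_1\sqrt{t/m}\big). \tag{8}
$$

**(2) The sample level.** Suppose $|u(z)-u(z')|\le\min\{1,c(z,z')\}$ for all $z,z'$, and let $D$ satisfy (1). By Cauchy–Schwarz and (3),
$$
D(|u-\nu u|>r)\le\min\big\{1,\sqrt{2C}\,e^{-Kr^2/4}\big\}\le\sqrt e\,e^{-Kr^2/(4L)}.
$$
The last step uses $\min\{1,y\}\le y^{1/L}$ and $2C\le e^L$. Thus $u-Du$ is sub-Gaussian under $D$ with variance proxy $O(L/K)$. Hoeffding's lemma also gives the proxy $1/4$. With $v=\min\{1,L/K\}$, we conclude that
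$$
D\big(e^{\lambda(u-Du)}\big)\le e^{O(v\lambda^2)}\qquad(\lambda\in\mathbb R). \tag{9}
$$

Condition on the domains and put $\Psi=G-2\hat{\mathcal R}_{mn}$. Symmetrization gives $E\Psi\le0$. Replacing one sample $z$ by $z'$ changes $\Psi$ by at most $3\min\{1,c(z,z')\}/(mn)$.

Reveal the samples one at a time. Given the past, each martingale increment of $\Psi$ has the form $3(u(z_{i,j})-D_iu)/(mn)$ with $u$ as above. Iterating (9) gives $Ee^{\lambda(\Psi-E\Psi)}\le e^{O(v\lambda^2/(mn))}$. By Chernoff's bound, with probability at least $1-\delta/3$,
$$
G\le2\hat{\mathcal R}_{mn}+O\big(\sqrt{vt/(mn)}\big). \tag{10}
$$

If $C\le2$, then $v\lesssim1/(1+K)$. If $C>2$, then $v\asymp\gamma_1^2$ by (2). In both cases,
$$
\sqrt{\frac{vt}{mn}}\lesssim\sqrt{\frac t{mn(1+K)}}+\gamma_1\sqrt{\frac tm}.
$$
A union bound over (8) and (10) completes the proof. ∎

## Appendix F. Proof of Theorem 5 and Corollary 1

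We first work in Euclidean space, with the standard Gaussian measure $\nu$ and
$$
c(z,z')=d(z,z')=|z-z'|/\sqrt K.
$$
We take $f=0$ and the absolute loss, so that each $[0,1]$-valued hypothesis equals its loss. Section F.5 transfers the examples to compact cubes.

### F.1 The Construction

**Lemma 1.** *For each integer $\kappa\ge1$, there are domains $D_{i,b}$ on $\mathbb R^\kappa$, indexed by $i\le\kappa$ and $b=\pm1$, with bounded densities satisfying (1). There are also $B\le1$ and 1-Lipschitz losses $g_\omega:\mathbb R^\kappa\to[0,B]$, indexed by $\omega\in\{\pm1\}^\kappa$, such that*
$$
D_{i,b}\,g_\omega=\alpha+\Delta\mathbf 1\{\omega_i=b\} \tag{11}
$$
*for constants $\alpha,\Delta$. They satisfy*
$$
\Delta\gtrsim\min\{1,\chi_\kappa\}\,B\gtrsim\gamma_\kappa .
$$
*If $C<2$, then also $B\lesssim(1+K)^{-1/2}$.*

*Proof.* Let $X$ be a standard normal variable. Put
$$
p=\frac1{\max\{C,2\}},\qquad p'=\max\Big\{p,\frac1{2\kappa}\Big\},\qquad\eta=\min\{1,\sqrt{C-1}\}.
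$$
Define $0\le s\le\tau$ by $P(X>\tau)=p$ and $P(X>s)=p'$. Let $D_{i,b}$ have density
$$
\rho_{i,b}(z)=1-\eta+\frac\eta p\mathbf 1\{bz_i>\tau\}.
$$
Then $\nu(\rho_{i,b}^2)=1+\eta^2(1/p-1)=C$.

*Gaussian estimates.* The hazard rate of $X$ at $x\ge0$ is of order $1+x$. Integrating it gives
$$
-\ln P(X>x+r\mid X>x)\asymp r(1+x+r)\qquad(x,r\ge0).
$$
It follows that
$$
1+\tau\asymp\sqrt L,\qquad\ln(p'/p)\asymp(\tau-s)(1+\tau),\qquad E(X-s)_+^j\asymp\frac{p'}{(1+s)^j}\quad(j=2,4).
$$
Put $u_0=\tau-s+1/(1+\tau)$. This is increasing in $\tau\ge s$, so $u_0\ge1/(1+s)$. The preceding estimates give
$$
P(X-s\ge u_0\mid X>\tau)\gtrsim1,\qquad
u_0\asymp\frac{1+\ln(p'/p)}{\sqrt L}\asymp\frac{\max\{1,\ln(1+\chi_\kappa)\}}{\sqrt L}. \tag{12}
$$

Let $Y^2=\sum_{j=2}^\kappa(X_j-s)_+^2$ for independent standard normals $X_j$, and let $y=\sqrt{EY^2}$. Then $y\lesssim\sqrt{\kappa p'}\,u_0$. For $\kappa\ge2$,
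$$
E(Y-y)^2\le\frac{\operatorname{Var}(Y^2)}{y^2}\le\frac{E(X-s)_+^4}{E(X-s)_+^2}\lesssim u_0^2 .
$$
For $\kappa=1$ we have $Y=y=0$. In both cases, $P(|Y-y|\le A_1u_0)\ge1/2$ for a universal $A_1$.

*The losses.* Put $W=(2A_1+1)u_0$ and
$$
\psi(r)=\frac{\min\{(r-y+A_1u_0)_+,\,W\}}{\max\{W,\sqrt K\}},\qquad
g_\omega(z)=\psi\Big(\Big(\sum_{j=1}^\kappa(\omega_jz_j-s)_+^2\Big)^{1/2}\Big).
$$
Each $g_\omega$ is $K^{-1/2}$-Lipschitz in the Euclidean norm, hence 1-Lipschitz for $c$. Its range lies in $[0,B]$, where $B=\min\{1,W/\sqrt K\}$.

On the event $bz_i>\tau$, the $i$-th summand vanishes if $\omega_i=-b$. Also, $\nu g_\omega$ does not depend on $\omega$. By symmetry, (11) holds with
$$
\Delta=\eta\,E\big[\psi(\sqrt{Y^2+U^2})-\psi(Y)\big],
$$
where $U$ is independent of $Y$ and has the law of $X-s$ given $X>\tau$.

*The gap.* The integrand is nonnegative. With probability at least a universal constant, $U\ge u_0$ and $|Y-y|\le A_1u_0$. On this event, both $Y$ and $\sqrt{Y^2+u_0^2}$ lie in the interval where $\psi$ has slope $1/\max\{W,\sqrt K\}$. Since $\kappa p'\ge1/2$, on the same event
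$$
\sqrt{Y^2+u_0^2}-Y\ge\frac{u_0^2}{2Y+u_0}\gtrsim\frac{u_0}{\sqrt{\kappa p'}}.
$$
Therefore $\Delta\gtrsim\eta B/\sqrt{\kappa p'}\ge\min\{1,\chi_\kappa\}B$.

By (12),
$$
B\asymp\min\Big\{1,\frac{\max\{1,\ln(1+\chi_\kappa)\}}{\sqrt{KL}}\Big\}.
$$
This gives the bound on $B$ for $C<2$. It also gives $\min\{1,\chi_\kappa\}B\gtrsim\gamma_\kappa$, because $\min\{1,x\}\max\{1,\ln(1+x)\}\ge\ln(1+x)$. ∎

### F.2 Proof of Part (i)

We need an elementary tail estimate. Let $\xi_1,\dots,\xi_N$ be i.i.d. and symmetric, with $|\xi_l|\le1$ and $E\xi_l^2\ge1/4$. For every integer $1\le J\le N$,
$$
P\Big(\sum_l\xi_l\ge\sqrt{NJ/32}\Big)\ge e^{-6J}. \tag{13}
$$
Indeed, a sum of $b$ terms has second moment at least $b/4$ and fourth moment at most $3b^2$. By Paley–Zygmund and symmetry, it is at least $\sqrt b/4$ with probability at least $9/1536>e^{-6}$. Splitting the terms into $J$ blocks of size at least $N/(2J)$ proves (13).

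Take $J=\lfloor\ln(1/\delta)/7\rfloor$. Then $1\le J\le m$, $J\asymp t$ and $e^{-6J}\ge e\delta$. We give one example for each term.

**The term $T_1$, for $C\ge2$.** Use Lemma 1 with
$$
\kappa=\max\{1,\lfloor\min\{k,C\}/2\rfloor\}
$$
and the uniform distribution on the $2\kappa$ domains. The class has $2^\kappa$ elements, so $k$ is an effective dimension. Since $\chi_\kappa\ge1$, we have $B\lesssim\Delta$.

Moreover, $\sqrt\kappa\,\gamma_\kappa\gtrsim\sqrt k\,\gamma_k$. To see this, note that $\kappa\le\min\{k,C\}\le4\kappa$, and that $\sqrt k\,\gamma_k\asymp\sqrt{(C-1)/(1+KL)}$ for all $k\ge C$.

Write the $l$-th source as $D_{i_l,b_l}$, and put $N_i=\sum_{l:i_l=i}b_l$. By (11), the quantity $F$ of Appendix E is
$$
F=\frac\Delta{2m}\sum_{i=1}^\kappa|N_i| .
$$
We have $EN_i^2=m/\kappa\ge1$ and $EN_i^4\le4(m/\kappa)^2$. Hölder's inequality gives $E|N_i|\ge\frac12\sqrt{m/\kappa}$. Also, $E(\sum_i|N_i|)^2\le m\kappa$. By Paley–Zygmund, $F\ge\frac\Delta8\sqrt{\kappa/m}$ with probability at least $1/16$.

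Given the domains, fix a loss attaining $F$. By Chebyshev's inequality, its empirical mean is within $B/\sqrt{mn}$ of its conditional expectation with probability at least $3/4$. Massart's lemma gives $\hat{\mathcal R}_{mn}\le B\sqrt{2\kappa/(mn)}$. Since $B\lesssim\Delta$, a sufficiently large universal $n_0$ ensures that
$$
\sup_h\mathrm{Err}_D(h)-2\hat{\mathcal R}_{mn}\ge\frac\Delta{16}\sqrt{\frac\kappa m}\gtrsim T_1
$$
with probability at least $3/64>\delta$.

**The term $T_2$.** In dimension one, let every domain equal $\nu$. Use the single loss
$$
g(z)=\frac{1+\xi(z)}{2\sqrt{1+K}},\qquad\xi(z)=\max\{-1,\min\{z,1\}\}.
$$
Here $\hat{\mathcal R}_{mn}=0$ and $\nu(\xi^2)>1/4$. By (13) with $N=mn$, the error is $\gtrsim T_2$ with probability at least $e\delta$.

**The term $T_3$.** Use Lemma 1 with $\kappa=1$, the uniform distribution on its two domains, and only the loss $g_{+1}$. Again $\hat{\mathcal R}_{mn}=0$, and $F$ is $\Delta/(2m)$ times a sum of $m$ independent signs. By (13) and Chebyshev's inequality, with probability at least $\frac34e\delta>\delta$, the error is at least
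$$
\frac\Delta2\sqrt{\frac J{32m}}-\frac B{\sqrt{mn}}.
$$
Lemma 1 gives $B\lesssim\Delta+(1+K)^{-1/2}$. For $n\ge n_0$, the displayed quantity is therefore at least $a_1T_3-A_2T_2$, with universal $a_1,A_2>0$.

The better of the last two examples gives a lower bound of order $T_2+T_3$. If $C<2$, then $\sqrt k\,\gamma_k\lesssim\gamma_1$, so $T_1\lesssim T_3$. If $C\ge2$, the first example is available. In either case, the best example gives order $T_1+T_2+T_3$.

**Remark 2.** Letting $n\to\infty$ in the last example shows that a confidence term of order $(mn)^{-1/2}$ alone cannot suffice. Such a term appears in the high-probability part of Theorem 2 of Gouk et al. (2022), which therefore needs an additional term of order $m^{-1/2}$. Their bound in expectation is unaffected.

### F.3 Proof of Part (ii)

Use Lemma 1 with $\kappa=\max\{1,\lfloor k/2\rfloor\}$. Then $k$ is an effective dimension and $\kappa\le k\le4\kappa$. Put $\epsilon=\frac14\sqrt{\kappa/m}$. For $\theta\in\{\pm1\}^\kappa$, let $\mathcal P_\theta$ give $D_{i,b}$ the mass $(1+\epsilon\theta_ib)/(2\kappa)$. By (11), the excess risk of $g_\omega$ under $\mathcal P_\theta$ is
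$$
\frac{\Delta\epsilon}\kappa\,\#\{i:\omega_i=\theta_i\}.
$$
If $\theta$ and $\theta'$ differ in one coordinate, then
$$
\mathrm{KL}\big(\mathcal P_\theta^{\otimes m}\,\|\,\mathcal P_{\theta'}^{\otimes m}\big)=\frac{m\epsilon}\kappa\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{4m\epsilon^2}\kappa=\frac14 .
$$
By Pinsker's inequality, their total variation distance is less than $1/2$. Given the domains, the samples carry no further information about $\theta$.

Now draw $\theta$ uniformly. For every rule, possibly randomized, and every $i$, we have $P(\hat\omega_i=\theta_i)\ge1/4$. The average excess risk is thus at least $\Delta\epsilon/4\gtrsim T_1$.

### F.4 Proof of Part (iii)

Apply Lemma 1 with $\kappa=m$ and with $C'=(1+C)/2$ in place of $C$. This decreases $\gamma_m$ by at most a constant factor.

In dimension $M\ge m$, define $\rho_{i,b}$ by the same formula for all $i\le M$. Let $\bar\rho$ be the average of these $2M$ densities. It is an average of $M$ i.i.d. bounded variables of mean one, so $\bar\rho\to1$ in $L^2(\nu)$ as $M\to\infty$. Define
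$$
\rho'_{i,b}=\frac{\rho_{i,b}}{\max\{\bar\rho,1\}}+(1-\bar\rho)_+ .
$$
These functions are nonnegative, and their average is exactly $1$. By symmetry under signed permutations of the coordinates, they have equal integrals. Each is therefore a probability density. Furthermore,
$$
\|\rho'_{i,b}-\rho_{i,b}\|_2\le(\|\rho_{i,b}\|_\infty+1)\,\|\bar\rho-1\|_2\longrightarrow0 .
$$
For large $M$ they satisfy (1), and the uniform distribution on them has mean $\nu$.

Let $\mathcal G$ consist of the functions $g_\omega(z_I)$ and $1-g_\omega(z_I)$, for all $\omega$ and all $I\subset\{1,\dots,M\}$ of size $m$. Closure under complements gives $F\ge0$.

With probability tending to one, the $m$ sources have distinct indices $i$. In that case let $I$ be the set of these indices and let $\omega$ list their signs. By (11), the source averages of $g_\omega(z_I)$ and $g_{-\omega}(z_I)$ differ by $\Delta-o(1)$, whereas their $\nu$-means agree. One of these two losses or their complements then shows that $F\ge\Delta/2-o(1)$.

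For large $M$, Jensen's inequality gives
$$
E\sup_h\mathrm{Err}_D(h)\ge EF\ge\Delta/4\gtrsim\gamma_m . \tag{14}
$$

### F.5 Passage to Compact Spaces

Let $\nu_R$ be the Gaussian measure conditioned on the cube with coordinates in $[-R,R]$. With the metric $d$, this cube satisfies $\mathrm{CD}(K,\infty)$. The cost $c=d$ comes from a linear kernel, which is bounded and nonnegative after a translation of the cube.

Let $\Gamma_R$ be the coordinatewise increasing map that carries $\nu$ to $\nu_R$. Push every domain forward by $\Gamma_R$, and restrict the losses to the cube. Since $\Gamma_R$ is a bijection onto the open cube, this preserves the density norms and, where it holds, the identity $\bar D=\nu$.

As $R\to\infty$, the map $\Gamma_R$ converges pointwise to the identity. Each example has finitely many domains and finitely many bounded continuous losses. All risks therefore converge. Under the coupling of samples $z\mapsto\Gamma_Rz$, the errors and empirical complexities converge almost surely. By Fatou's lemma, all the lower bounds above hold for large $R$ with their constants halved.

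It remains to realize each meta-distribution as a conditioning of one with mean $\nu$. If $\bar D=\nu$, take $\mathcal P=\mathcal P^C$. Otherwise, since $\bar D$ has bounded density, for small $\zeta>0$ the measure $D_0=(\nu-\zeta\bar D)/(1-\zeta)$ is a probability measure outside our finite family. Then take $\mathcal P=\zeta\mathcal P^C+(1-\zeta)\delta_{D_0}$.

If $C$ is required to be the exact supremum in (1), add to the family one domain of meta-probability zero that attains it. This proves Theorem 5. ∎

### F.6 Proof of Corollary 1

By Kantorovich–Rubinstein duality, the distance equals $F$ for the class of all 1-Lipschitz functions. Symmetrization and the last assertion of Theorem 3 bound its expectation by $O(w_m)$.

For the lower bound, choose a curvature $K'$ so large that $\gamma_m=w_m$ at $K'$. The compact version of (14) gives an example with $\bar D=\nu$ and
$$
EW_1\ge EF\gtrsim\frac{\ln(1+\chi_m)}{\sqrt{K'L}}.
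$$
Multiply $c$ and $d$ by $\sqrt{K'/K}$. The resulting space satisfies $\mathrm{CD}(K,\infty)$, and $W_1$ is multiplied by the same factor. ∎
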